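\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathcal I}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\slo}{|\mathrm D^- f|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Existence of gradient flows for tame functionals]{Existence of curves of maximal slope\\ for lower semicontinuous functionals\\ in every o-minimal structure}
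\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local Kurdyka--{\L}ojasiewicz conditions force curves of maximal slope to converge, but they do not provide such curves. The standard existence theory requires the slope to be lower semicontinuous, or else replaces it by its relaxation. We prove that neither is needed for a non-negative lower semicontinuous functional on $\R^n$ that is definable in an arbitrary o-minimal structure. From every point of the domain there starts a trajectory that descends at the exact slope at every time. Steepest descent curves also leave every critical point that is not a local minimiser. These curves cannot in general be obtained from the usual discretisations: we give a semialgebraic counterexample, which disproves a conjecture of Drusvyatskiy, Ioffe and Lewis. The existence proof rests instead on a compactness principle in maximal Hardy fields.
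\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

If $f\colon\R^n\to\R$ is smooth and bounded from below, the gradient-flow equation
\[
\dot y_t=-\nabla f(y_t),\qquad y_0=x_0,
\]
has a solution for all positive times. For a lower semicontinuous functional $f\colon\R^n\to(-\infty,\infty]$ the equation is interpreted, following De Giorgi, Marino and Tosques \cite{DMT}, by means of the \emph{descending slope}
\[
\slo(x):=\limsup_{y\to x}\frac{(f(x)-f(y))_+}{|y-x|}.
\]
A curve $(y_t)$ is a \emph{curve of maximal slope} if $y_t$ and $f(y_t)$ are locally absolutely continuous in $t$ and
\begin{equation}\label{eq:EDI}
-\tfrac{\mathrm d}{\mathrm dt}f(y_t)\ \ge\ \tfrac12|\dot y_t|^2+\tfrac12\slo(y_t)^2\qquad\text{for a.e. }t .
\end{equation}
Equivalently, $-\frac{\mathrm d}{\mathrm dt}f(y_t)=|\dot y_t|^2=\slo(y_t)^2$ almost everywhere. This paper is about the existence of such curves.

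\subsection*{Convergence under a local condition}
Let $f\ge0$. A \emph{parameter function} is a function $\theta\in C([0,\infty))\cap C^1((0,\infty))$ with $\theta(0)=0$ and $\theta'>0$. Extending a criterion of Chatterjee \cite{Cha}, Dello Schiavo, Maas and Pedrotti \cite{DMP} considered the condition
\begin{equation}\tag{$A$}\label{A}
\theta(f(x_0))\le r\qquad\text{and}\qquad \theta'(f)\,\slo\ge1\quad\text{on }B_r(x_0)\cap\{0<f\le f(x_0)\}.
\end{equation}
They proved that, under \eqref{A}, a curve of maximal slope on $[0,\infty)$ starting at $x_0$ converges to a global minimiser at an explicit rate. Non-smooth functionals on $\R^n$ are among their intended applications.

The existence of the curve is a hypothesis of that theorem. It is observed in \cite[\S5]{DMP} that a trajectory may end at a discontinuity of $f$, and that the estimates survive if another curve of maximal slope is attached there. Whether one is available is left open. Condition \eqref{A} does not decide this, even for Lipschitz functions on the plane; see Example~\ref{ex:spiral}.

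\subsection*{The relaxed slope}
The general existence theorems \cite{MST,AGS,DIL} pass to the limit in a discretisation. They yield \eqref{eq:EDI} with the slope replaced by its lower semicontinuous envelope. The two agree for convex and semiconvex functionals. They differ at concave kinks, such as those of a minimum of two smooth functions or of the loss of a ReLU network. For $f(z)=-z_1+\min\{z_2,0\}$, the curve $(t,0)$ solves the relaxed problem, although a steeper direction is available at each of its points.

Drusvyatskiy, Ioffe and Lewis, from whom this example is taken, conjectured that their construction always produces true steepest descent curves when $f$ is semialgebraic \cite[Remark~3.8]{DIL}. We show that the construction can fail, and that true steepest descent curves nevertheless exist in a much larger class.

\subsection{Main results}
Throughout, we fix an arbitrary o-minimal structure on the real field \cite{vdD}, and \emph{definable} means definable in it with parameters.

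\begin{definition}[Tame functional]
A function $f\colon\R^n\to(-\infty,\infty]$ is \emph{tame} if the intersection of its epigraph with every ball is definable.
\end{definition}

For a suitable structure \cite{DMM}, this covers semialgebraic and globally subanalytic functions and all finite expressions built from them with $\exp$ and $\log$. Examples are entropies, real powers, sparsity penalties, rank constraints, and empirical losses of networks with ReLU, sigmoid or softmax layers. Since the value $+\infty$ is allowed, functionals on closed definable subsets of $\R^n$ are included.

We write $\hat\partial f(x)$ for the Fr\'echet subdifferential: the set of all $\xi$ with $f(y)\ge f(x)+\ip{\xi}{y-x}-o(|y-x|)$ as $y\to x$. Each such $\xi$ satisfies $|\xi|\ge\slo(x)$.

\begin{theorem}[Existence of gradient flows]\label{t:flow}
Let $f\colon\R^n\to[0,\infty]$ be lower semicontinuous and tame, and let $x_0\in\dom f$. There is a locally absolutely continuous curve $(y_t)_{t\ge0}$ starting at $x_0$, with $f(y_t)$ non-increasing and right-continuous in $t$, such that:
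\begin{enumerate}[$(i)$]
\item \emph{(steepest descent)} for \emph{every} $t\ge0$ we have, in $[0,\infty]$,
\begin{equation}\label{eq:right}
\lim_{h\downarrow0}\frac{|y_{t+h}-y_t|}{h}=\slo(y_t),\qquad
\lim_{h\downarrow0}\frac{f(y_t)-f(y_{t+h})}{h}=\slo(y_t)^2 ;
\end{equation}
\item \emph{(regularity)} outside a closed countable set of times, the curve is $C^1$ and $-\dot y_t$ is the element of least norm of $\hat\partial f(y_t)$;
\item \emph{(maximal slope)} every $t\ge0$ is the left endpoint of an interval $[t,t+\delta)$ on which $y$ is a curve of maximal slope. If the restriction of $f$ to $\dom f$ is continuous, then $y$ is a curve of maximal slope on $[0,\infty)$.
\end{enumerate}
\end{theorem}

The identities \eqref{eq:right} are classical for convex functionals \cite{Bre}. The continuity assumption in the last assertion cannot be dropped, by the example in \cite[\S5]{DMP}.

As a consequence, the convergence theorem of \cite{DMP} holds for tame functionals with no existence hypothesis. We set $\eta(u):=\int_1^u\theta'(s)^2\,\mathrm ds$.

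\begin{corollary}\label{c:conv}
Suppose in addition that \eqref{A} holds. The curve in Theorem~\ref{t:flow} satisfies:
\begin{enumerate}[$(i)$]
\item \emph{(confinement)} its length is at most $\theta(f(x_0))\le r$;
\item \emph{(convergence)} $y_\infty:=\lim_{t\to\infty}y_t$ exists and $f(y_\infty)=0$;
\item \emph{(rates)} $|y_t-y_\infty|\le\theta(f(y_t))$ for all $t$, and $\eta(f(y_t))\le\eta(f(x_0))-t$ as long as $f(y_t)>0$.
\end{enumerate}
\end{corollary}

Theorem~\ref{t:flow} is derived from the following statement, which also applies where the slope vanishes.

\begin{theorem}[Descent from arbitrary points]\label{t:sep}
Let $f\colon\R^n\to(-\infty,\infty]$ be lower semicontinuous and tame, and suppose that $x_0\in\dom f$ is not a local minimiser.
\begin{enumerate}[$(i)$]
\item \emph{(separatrix)} There is a continuous curve $x\colon[0,\eps)\to\R^n$ with $x(0)=x_0$, which is $C^1$ with $x'\neq0$ on $(0,\eps)$, such that for $0<h<\eps$
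\begin{equation}\label{eq:sep}
f(x(h))=f(x_0)-h,\qquad -\frac{x'(h)}{|x'(h)|^2}\in\hat\partial f(x(h)),\qquad \slo(x(h))=\frac1{|x'(h)|}.
\end{equation}
As $h\downarrow0$, the direction $x'/|x'|$ converges and $\slo(x(h))\to\slo(x_0)$. Every definable set contains $x(h)$ either for all small $h>0$ or for no small $h>0$.
\item \emph{(local minimisers)} If $\{f\le f(x_0)\}$ is bounded, there is a curve $(\gamma_s)_{s\in[0,L]}$ of finite length, parametrised by arc length, that joins $x_0$ to a local minimiser. Along it $f$ is strictly decreasing, and
\[
\lim_{h\downarrow0}\frac{f(\gamma_s)-f(\gamma_{s+h})}{h}=\slo(\gamma_s)\qquad\text{for every }s<L.
\]
\end{enumerate}
\end{theorem}

The closest earlier results are the following. True steepest descent curves were obtained in \cite{DS} from almost every point, for a class of regularised quasiconvex functions. For definable data, sweeping processes with the larger cone of limiting normals are studied in \cite{DD,BR}, and Clarke subgradient trajectories reaching a given critical point in \cite{JO}. Separatrices were constructed by Moussu \cite{Mou} for analytic gradients, and by Grandjean and Sanz \cite{GS} on analytic surfaces with an isolated singularity. In those settings they also have formal expansions, which are not available here.

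Recent preprints \cite{Ding,NO} prove that gradient trajectories of analytic and of $C^1$ definable functions do not oscillate. We do not use these results. We leave open whether the exceptional set in Theorem~\ref{t:flow}$(ii)$ can be taken locally finite.

\subsubsection*{Discrete schemes}
The \emph{proximal point scheme} with step $\tau$ chooses $w_{j+1}$ as a minimiser of $f+|\cdot-w_j|^2/(2\tau)$. The \emph{projection scheme} of \cite{DIL} with step $h$ chooses $w_{j+1}$ as a point of $\{f\le f(x_0)-(j+1)h\}$ nearest to $w_j$. Both start at $w_0=x_0$. Neither of them can be used to prove Theorem~\ref{t:flow}.

\begin{theorem}\label{t:disc}
There are a locally Lipschitz semialgebraic function $f\colon\R^2\to[0,\infty)$ with $\slo^2\ge f$ everywhere, and a point $x_0$, with the following property. On an initial interval of times, respectively of levels, both schemes are uniquely defined for small steps. As the step tends to zero, they converge to parametrisations of the same smooth curve issuing from $x_0$. At every point of this curve other than $x_0$, the rate of decrease of $f$ per unit length is strictly smaller than the slope.
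\end{theorem}

In particular, the conjecture in \cite[Remark~3.8]{DIL} is false.

\subsection*{Plan of the work}
In \S\ref{s:hardy} we fix a maximal field of non-oscillating germs and prove a trapping lemma for differential equations over it. In \S\ref{s:local} we prove Theorem~\ref{t:sep}$(i)$. There, each approximate solution is surrounded by sublevel sets of a rescaled energy, and the trapping lemma shows that these sets behave like compact sets. A curve lying in a maximal system of them must be an exact solution, since otherwise one implicit Euler step of a suitable length would enlarge the system. The assumptions are discussed in \S\ref{s:comments}. The global statements are proved in \S\ref{s:global}, and Theorem~\ref{t:disc} in \S\ref{s:disc}.

\section{Definable sets over a Hardy field}\label{s:hardy}

We use the following standard facts \cite[Chapters 3, 4, 6, 7]{vdD}: $C^1$ cell decomposition; uniform bounds on the number of intervals of monotonicity in a definable family of functions; definable choice; the inequality $\dim(\overline A\setminus A)<\dim A$ for $A\neq\varnothing$; and the fact that a definable set $A\subset\R^k\times\R^n$ with closed fibres is relatively closed over each piece of some finite definable partition of $\R^k$.

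\subsection{Germs}
All germs are germs of real functions of $t$ at $0^+$. Relations between germs are meant for all small $t>0$. The following notion is taken from \cite[\S5]{DMM}.

\begin{definition}[Hardy field]
By a \emph{Hardy field} we mean a set $\HH$ of germs, containing the germ $t$, such that
\begin{enumerate}[$(a)$]
\item $\Psi(h)\in\HH$ for every $h\in\HH^k$ and every definable $\Psi\colon\R^k\to\R$;
\item every $h\in\HH$ is $C^1$ for small $t$, and $h'\in\HH$.
\end{enumerate}
\end{definition}

The germs of definable functions form a Hardy field, and so does the union of a chain of Hardy fields. By Zorn's lemma there is a \emph{maximal} Hardy field $\HH$, which is fixed from now on.

Taking for $\Psi$ an indicator function, we see that a definable property of $h(t)$ either holds for all small $t$ or fails for all small $t$. Thus $\HH$ is an ordered field, and its elements are monotone and have limits in $[-\infty,\infty]$.

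Let $\II\subset\HH$ be the set of germs that are integrable at $0$. We write $h\gg0$ if $h>0$ and $h\notin\II$. Exactly one of the relations $h\in\II$, $h\gg0$, $-h\gg0$ holds. For $h>0$ we put $h^\dagger:=h'/h$. The letter $\iota$ always denotes a positive element of $\II$.

\begin{lemma}\label{l:germs}
The following assertions hold in $\HH$.
\begin{enumerate}[$(i)$]
\item If $h$ is bounded, then $h'\in\II$.
\item If $\omega\gg0$, then $\iota=o(\omega)$ for every $\iota$.
\item If $h>0$ and $h\to0$, then $h^\dagger\gg0$.
\item If $0<a\le b$, then $a^\dagger\ge b^\dagger-\iota$ for some $\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion $(i)$ holds because $h$ is monotone. In $(ii)$, the ratio $\iota/\omega$ has a limit, and a non-zero limit would make $\omega$ integrable. In $(iii)$, the germ $\log h$ is increasing and tends to $-\infty$. In $(iv)$, either $a/b\to0$ and $(iii)$ applies, or $\log(a/b)$ is bounded and monotone, so that its derivative is integrable.
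\end{proof}

\subsection{Families}
A \emph{family} in $\R^n$ is the germ of a map $t\mapsto A_t=\{z:(h(t),z)\in A\}$, where $A$ is definable and $h\in\HH^k$. We call a family non-empty, compact, or of dimension $d$ if its fibres $A_t$ have this property for small $t$. Inclusions, intersections and closures are taken fibrewise. The \emph{total space} is $\{(t,z):z\in A_t\}$. A function of $(t,z)$ is \emph{$\HH$-definable} if its graph is a family. A \emph{section} of a family is an element $z\in\HH^n$ with $z(t)\in A_t$.

The curve $h(t)$ lies in a single piece of any finite definable partition of $\R^k$ when $t$ is small. Pulling back the facts recalled above along $h$, we obtain:
\begin{enumerate}[(F1)]
\item Every non-empty family has a section. Choices depending on further variables can be made $\HH$-definably.
\item The total space of a closed family is closed in $(0,\eps)\times\R^n$ for small $\eps$.
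\item Given finitely many families and $\HH$-definable functions, $\R^n$ can be partitioned into finitely many families, called \emph{cells}, such that each given family is a union of cells and each given function is $C^1$ in $(t,z)$ on each cell. A cell of dimension $d$ has the form $S_t=\Phi(t,U_t)$. Here $U$ is a family in $\R^d$ with open total space, $\Phi$ is $\HH$-definable and $C^1$, and $\pi\Phi(t,u)=u$ for a coordinate projection $\pi$. In particular, a cell of dimension $0$ is a single section.
\end{enumerate}
Since $h'\in\HH^k$, the partial derivatives of $\Phi$ are $\HH$-definable, including the one with respect to $t$. The same holds for the given functions on cells of dimension $n$.

\subsection{Differential equations}
The next lemma is the only place where maximality is used. Solving equations by adjoining a non-oscillating solution is a classical device in the theory of Hardy fields; see \cite{ADH}.

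\begin{lemma}\label{l:ext}
Let $d\ge1$, let $V$ be $\HH$-definable, and let $u\colon(0,\eps)\to\R^d$ be a $C^1$ solution of $u'=V(t,u)$. Then there is a family $Z$ of dimension less than $d$ such that $u(t)\in Z_t$ for arbitrarily small $t$.
\end{lemma}

\begin{proof}
Suppose not. Let $\widetilde\HH\supset\HH$ be the set of germs $\psi(t,u(t))$, where $\psi$ is $\HH$-definable. It satisfies $(a)$. Given $\psi$, apply (F3) to it. For small $t$ the curve $(t,u(t))$ avoids all cells of dimension less than $d$, so by connectedness it stays in one open cell. Hence $\psi(t,u(t))$ is $C^1$, and its derivative $(\partial_t\psi+\ip{\nabla\psi}{V})(t,u(t))$ belongs to $\widetilde\HH$. Thus $\widetilde\HH$ is a Hardy field, and $u\in\HH^d$ by maximality. But then $Z_t=\{u(t)\}$ is a family of dimension $0$, a contradiction.
\end{proof}

\begin{remark}\label{r:int}
The germ $s(t)=\int_0^t\iota$ belongs to $\HH$. Indeed, by Lemma~\ref{l:ext} there is $h\in\HH$ such that $s-h$ has arbitrarily small zeros. The derivative $\iota-h'$ is positive, negative or zero near $0$, and so $s=h$.
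\end{remark}

A family $T$ is \emph{invariant} for $u'=V(t,u)$ if there is $\eps>0$ such that every solution that lies in $T_s$ at a time $s<\eps$ lies in $T_t$ at all later times $t\le\eps$ at which it is defined. A non-empty collection of families is \emph{directed} if the intersection of any two members contains a member.

\begin{lemma}[Trapping]\label{l:trap}
Let $d\ge1$, let $U$ be a family in $\R^d$ with open total space, and let $V$ be a continuous $\HH$-definable vector field on it. Let $\TT$ be a directed collection of non-empty, compact, invariant subfamilies of $U$. Then some family of dimension less than $d$ meets every member of $\TT$.
\end{lemma}

\begin{proof}
We may assume that all members are contained in one member $T^0$. For $T\in\TT$ choose $\eps_T\le\eps_0:=\eps_{T^0}$ so small that, on $(0,\eps_T]$, the family $T$ is non-empty, invariant and contained in $T^0$. By (F2), and since the fibres are bounded by an element of $\HH$, we may also assume that the part of its total space over each interval $[s,\eps_T]$ is a compact subset of the total space of $U$.

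Let $\mathcal S_T$ be the set of solutions $u$ on $(0,\eps_0]$ with $u(t)\in T^0_t$ for all $t$ and $u(t)\in T_t$ for $t\le\eps_T$. By the Arzel\`a--Ascoli theorem, $\mathcal S_T$ is compact for locally uniform convergence. It is non-empty: solutions started in $T_s$ at time $s$ exist up to time $\eps_0$, by invariance and compactness, and they have a limit point as $s\downarrow0$.

If $T\subset T^1\cap\dots\cap T^k$, then an element of $\mathcal S_T$ lies in $T^i_t$ for small $t$, hence for all $t\le\eps_{T^i}$ by invariance. So the sets $\mathcal S_T$ have the finite intersection property, and some $u$ belongs to all of them. Take $Z$ from Lemma~\ref{l:ext}. For each $T$, the set $Z_t\cap T_t$ is non-empty for arbitrarily small $t$, and therefore for all small $t$.
\end{proof}

\section{Existence of steepest descent curves}\label{s:local}

As in \cite{DIL,DD}, we parametrise curves by the values of $f$, so that they are pushed by the moving sublevel sets. A vector $v$ is a \emph{Fr\'echet normal} to a set $A$ at $x\in A$ if $\ip{v}{y-x}\le o(|y-x|)$ as $y\to x$ in $A$. The core of the paper is the following theorem. It assumes neither regularity of the sets nor a Lipschitz bound on their motion.

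\begin{theorem}[Moving sets]\label{t:sweep}
Let $C$ be a non-empty compact family in $\R^n$ with $0<\dist(0,C_t)\to0$, and let $c_0$ be a section of points of $C_t$ nearest to $0$. Then $C$ has a section $x$ such that $x-c_0=o(|c_0|)$ and, for all small $t$, the vector $-x'(t)$ is a Fr\'echet normal to $C_t$ at $x(t)$.
\end{theorem}

Fix such a family $C$. For $\gamma\in\HH^n$ and $\lambda\in\HH$ we define, suppressing the variable $t$,
\[
Q_{\gamma,\lambda}(z):=2\ip{\gamma'}{z-\gamma}+\lambda|z-\gamma|^2 .
\]
For $\lambda>0$, minimising $Q_{\gamma,\lambda}$ over $C_t$ means projecting $\gamma-\gamma'/\lambda$ onto $C_t$. This is an implicit Euler step of length $1/\lambda$. Expanding the square gives, for all $c,\gamma\in\HH^n$,
\begin{equation}\label{eq:shift}
Q_{c,\lambda}(z)-Q_{c,\lambda}(\gamma)=Q_{\gamma,\lambda}(z)-2\ip{(\gamma-c)'-\lambda(\gamma-c)}{z-\gamma}.
\end{equation}

\subsection{Wells}
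The next definition describes a curve $c$ that solves the problem stably up to the scale $m$.

\begin{definition}[Well, core]
A \emph{well} is a pair $(c,m)$, where $c$ is a section of $C$ and $0<m\in\HH$, such that for some $\omega\gg0$ and some $\iota$
\begin{equation}\label{eq:well}
Q_{c,m^\dagger}(z)\ge\omega|z-c|^2-\iota m^2\qquad\text{for all }z\in C_t .
\end{equation}
Its \emph{core} is the set of sections $z$ of $C$ with $Q_{c,m^\dagger}(z)\le\iota m^2$ for some $\iota$.
\end{definition}

The core contains $c$. By \eqref{eq:well} and Lemma~\ref{l:germs}$(ii)$, every $z$ in the core satisfies
\begin{equation}\label{eq:small}
z-c=o(m).
\end{equation}

\begin{lemma}[Cores are stable under Euler steps]\label{l:stable}
Let $\gamma$ belong to the core of a well $(c,m)$, and let $z$ be a section of $C$ with $Q_{\gamma,m^\dagger}(z)\le0$. Then $z$ belongs to the core.
\end{lemma}

\begin{proof}
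We have $(\gamma-c)'-m^\dagger(\gamma-c)=m\,((\gamma-c)/m)'$. By \eqref{eq:small} and Lemma~\ref{l:germs}$(i)$, this vector has norm at most $\iota m$. Enlarging $\iota$, we may assume that \eqref{eq:well} and $Q_{c,m^\dagger}(\gamma)\le\iota m^2$ hold with the same $\iota$. Since $|z-\gamma|\le|z-c|+m$, identity \eqref{eq:shift} yields
\[
Q_{c,m^\dagger}(z)\le\iota m^2+2\iota m|z-\gamma|\le4\iota m^2+\iota|z-c|^2 .
\]
Together with \eqref{eq:well}, this gives $(\omega-\iota)|z-c|^2\le5\iota m^2$. Hence $|z-c|\le m$, and $Q_{c,m^\dagger}(z)\le5\iota m^2$.
\end{proof}

An Euler step creates a new well if its length matches the growth rate of the displacement it causes.

\begin{lemma}[Construction of wells]\label{l:new}
Let $\gamma\in\HH^n$ and $\lambda\in\HH$, and let $c$ be a section of minimisers of $Q_{\gamma,\lambda}$ over $C$. Suppose that $\rho:=|c-\gamma|>0$ and $\rho^\dagger-\lambda\in\II$. Then there is a well $(c,m)$ with $m=o(\rho)$.
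\end{lemma}

\begin{proof}
Write $c-\gamma=\rho e$ with $|e|=1$. Then $(c-\gamma)'-\lambda(c-\gamma)=\rho\,((\rho^\dagger-\lambda)e+e')$ has norm at most $\iota\rho$ for some $\iota$. Minimality of $c$ and \eqref{eq:shift}, with the roles of $c$ and $\gamma$ exchanged, give
\[
Q_{c,\lambda}(z)\ge-2\iota\rho|z-c|\qquad\text{for all }z\in C_t .
\]
Put $s:=\int_0^t\iota$ and $m:=\rho\sqrt s$. These germs lie in $\HH$ by Remark~\ref{r:int}. Define $\omega$ by
\[
2\omega:=m^\dagger-\lambda=\tfrac12s^\dagger+(\rho^\dagger-\lambda).
\]
Since $s^\dagger=\iota/s\gg0$, we have $\omega\ge\iota/(5s)\gg0$. Therefore
\[
Q_{c,m^\dagger}(z)\ge2\omega|z-c|^2-2\iota\rho|z-c|\ge\omega|z-c|^2-\frac{\iota^2\rho^2}{\omega}\ge\omega|z-c|^2-5\iota m^2 .\qedhere
\]
\end{proof}

\subsection{Compactness of cores}
For each well $(c,m)$ we fix $\omega$ as in \eqref{eq:well}. Its \emph{traps} are the compact families
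\[
T(\sigma):=\{z\in C: Q_{c,m^\dagger}(z)\le\sigma m^2\},\qquad \sigma\gg0,\quad\sigma\le\omega .
\]
They are contained in $\{|z-c|\le2m\}$. A section lies in the core if and only if it lies in all traps. One direction is Lemma~\ref{l:germs}$(ii)$. For the other, if $q:=Q_{c,m^\dagger}(z)/m^2\gg0$, then $z\notin T(\min\{q,\omega\}/2)$.

Let $S_t=\Phi(t,U_t)$ be a cell of dimension $d\ge1$. Its \emph{normal motion} is the equation
\[
u'=V(t,u):=-(\partial_u\Phi^\top\partial_u\Phi)^{-1}\,\partial_u\Phi^\top\partial_t\Phi .
\]
The velocity $\nu=\partial_t\Phi+\partial_u\Phi\,V$ of the point $\Phi(t,u)$ is then orthogonal to $S_t$. For any section $z$ of $S$, the vector $z'-\nu$ is the tangential component of $z'$.

The use of a rescaled energy as a Lyapunov function in the next lemma is in the spirit of \cite{Mou,KMP}. The choice of the level is a version of the talweg argument of \cite{Kur,DK}.

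\begin{lemma}[Invariance]\label{l:inv}
Let $S\subset C$ be a cell of positive dimension, and let $T(\sigma)$ be a trap of a well $(c,m)$. There is a real number $\beta\in(0,1)$ such that $\pi(S\cap T(\beta\sigma))$ is invariant for the normal motion of $S$.
\end{lemma}

\begin{proof}
Put $\varphi:=Q_{c,m^\dagger}/(\sigma m^2)$ and $g:=m|\nabla_S\varphi|$, where $\nabla_S$ denotes the tangential gradient on $S_t$.

We first find a level on which $g$ is bounded away from zero. For $\beta\in(0,1)$ set
\[
g_*(t,\beta):=t+\inf\{g(t,z):z\in S_t,\ \varphi(t,z)=\beta\},
\]
with $g_*=\infty$ if the level set is empty. Where it is non-empty, choose $\HH$-definably a point $z(t,\beta)$ of it with $g\le2g_*$. For fixed $t$ and all but finitely many such $\beta$, differentiation of $\varphi(t,z(t,\beta))=\beta$ gives $1\le2g_*|\partial_\beta z|/m$. The coordinates of $z(t,\cdot)$ have a number of intervals of monotonicity that is bounded independently of $t$, and $|z-c|\le2m$. Hence
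\[
\int_0^1\frac{\mathrm d\beta}{g_*(t,\beta)}\le N
\]
for a constant $N$ and all small $t$. By Fatou's lemma there is $\beta$ with $\liminf_{t\downarrow0}1/g_*(t,\beta)<\infty$. The germ $1/g_*(\cdot,\beta)$ lies in $\HH$, so it is bounded. Thus $g\ge g_0$ on $S\cap\{\varphi=\beta\}$, for a real constant $g_0>0$.

It now suffices to show that the derivative $\partial_t\varphi+\ip{\nabla\varphi}{\nu}$ of $\varphi$ along the normal motion is negative on $S\cap\{\varphi=\beta\}$. By (F1), it is enough to check this along each section $z$ of that family. Write $z=c+m\zeta$. Then $\zeta$ is bounded, so $|\zeta'|=o(\sigma)$, and
\[
z'=c'+m^\dagger(z-c)+m\zeta'=\tfrac12\sigma m^2\nabla\varphi+m\zeta' .
\]
Since $\varphi(t,z(t))$ is constant, we obtain
\[
\partial_t\varphi+\ip{\nabla\varphi}{\nu}=-\ip{\nabla_S\varphi}{z'}\le-\tfrac12\sigma g^2+g|\zeta'|<0 .\qedhere
\]
\end{proof}

\begin{lemma}[Compactness]\label{l:compact}
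If the cores of a collection of wells have the finite intersection property, then they have a common element.
\end{lemma}

\begin{proof}
Let $\TT$ consist of all finite intersections of traps of these wells. Its members are non-empty. Among the subfamilies of $C$ that meet every member of $\TT$, choose one, $S$, of least dimension $d$. Since $\TT$ is closed under finite intersections, one of the cells of $S$ also meets every member. So we may assume that $S$ is a cell. If $d=0$, then $S$ is a section lying in all traps, and we are done.

Suppose that $d\ge1$. The family $\overline S\setminus S\subset C$ has smaller dimension, so it misses some member of $\TT$. Let $\TT'$ consist of those members of $\TT$ that miss $\overline S\setminus S$ and are intersections of traps with the invariance property of Lemma~\ref{l:inv}. By that lemma, every member of $\TT$ contains a member of $\TT'$.

For $T\in\TT'$ we have $S\cap T=\overline S\cap T$. Hence the families $\pi(S\cap T)$ form a directed collection of non-empty, compact, invariant subfamilies of $U$. By Lemma~\ref{l:trap}, a family $Z$ of dimension less than $d$ meets all of them. Then $\Phi(t,Z_t\cap U_t)$ is a subfamily of $C$ of dimension less than $d$ that meets every member of $\TT$. This contradicts the choice of $d$.
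\end{proof}

\subsection{Choice of the step size}
In this subsection, $\gamma$ is a section of $C$ such that $-\gamma'$ is \emph{not} a Fr\'echet normal to $C$ at $\gamma$. For real $\lambda$, choose $\HH$-definably a minimiser $z(t,\lambda)$ of $Q_{\gamma,\lambda}$ over $C_t$, and put $\rho(t,\lambda):=|z(t,\lambda)-\gamma(t)|$. For $\lambda\in\HH$ we write $z_\lambda$ and $\rho_\lambda$ for the germs $z(t,\lambda(t))$ and $\rho(t,\lambda(t))$.

Adding the minimality inequalities for two values of $\lambda$ shows that $\rho$ is non-increasing in $\lambda$. By the assumption on $\gamma$ and o-minimality, there are positive $\kappa,r_0\in\HH$ such that, for each $r\in(0,r_0]$, some $y\in C_t$ satisfies $|y-\gamma|=r$ and $\ip{\gamma'}{y-\gamma}\le-\kappa r$. Taking $r=\kappa/\lambda$, we find $-2|\gamma'|\rho_\lambda\le Q_{\gamma,\lambda}(z_\lambda)\le-\kappa^2/\lambda$. Thus
\begin{equation}\label{eq:lower}
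\rho_\lambda\ge\kappa_1/\lambda\qquad\text{for }\lambda\ge\kappa/r_0,\qquad\text{where }\kappa_1:=\kappa^2/(2|\gamma'|).
\end{equation}
In particular $\rho$ is positive everywhere, and we can define
\[
\Delta(\lambda):=\rho_\lambda^\dagger-\lambda,\qquad P:=\{\lambda\in\HH:\Delta(\lambda)\gg0\}.
\]
The following lemma is an intermediate value property; compare \cite{vdD2} for differential polynomials.

\begin{lemma}\label{l:step}
If $P\neq\varnothing$, then $P$ has an upper bound $\lambda\in\HH$ with $\Delta(\lambda)\in\II$.
\end{lemma}

\begin{proof}
We first show that $P$ is bounded above. Let $\lambda\ge\max\{\kappa/r_0,\,t^{-2},\,2|\kappa_1^\dagger|\}$. The germ $(1/\lambda)'$ has a limit, which is $0$ because $1/\lambda=o(t)$. Hence $\lambda^\dagger=o(\lambda)$. By \eqref{eq:lower} and Lemma~\ref{l:germs}$(iv)$,
\[
\Delta(\lambda)\le\kappa_1^\dagger-\lambda^\dagger+\iota-\lambda\le-\tfrac12\lambda+o(\lambda)<0 .
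\]
So the set $R\subset\HH$ of upper bounds of $P$ is non-empty.

By monotonicity of $\rho$ and Lemma~\ref{l:germs}$(iv)$, for each pair $\lambda\le\mu$ in $\HH$ there is $\iota$ such that
\begin{equation}\label{eq:mono}
\Delta(\mu)\ge\Delta(\lambda)-(\mu-\lambda)-\iota .
\end{equation}
Thus $a\in P$ implies $a+\frac12\Delta(a)\in P$. So $P$ has no largest element, and $P\cap R=\varnothing$.

Suppose that the lemma is false. Then $-\Delta(b)\gg0$ for every $b\in R$. By \eqref{eq:mono}, $\Delta$ is negative on $[b+\frac12\Delta(b),b]$, and therefore $b+\frac12\Delta(b)\in R$. So $R$ has no least element. Consequently,
\begin{equation}\label{eq:gap}
\text{no element of $\HH$ lies in all the intervals $[a,b]$ with $a\in P$, $b\in R$.}
\end{equation}

Apply (F3) to $\rho$ and to the sign of $\partial_\lambda\rho$. The cells are finitely many elements of $\HH$ and the open intervals they determine. By \eqref{eq:gap}, one of the intervals $[a,b]$ is contained in an open cell, and we consider only intervals $[a,b]$ inside it. On this cell either $\partial_\lambda\rho=0$ or $\partial_\lambda\rho<0$.

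In the first case $\rho_a=\rho_b=:\bar\rho$ does not depend on $a$ and $b$. The inequalities $\Delta(a)>0>\Delta(b)$ then say that $a<\bar\rho^\dagger<b$, contrary to \eqref{eq:gap}.

In the second case put $V(t,\lambda):=(\lambda\rho-\partial_t\rho)/\partial_\lambda\rho$. For each section $\lambda$ of the cell,
\[
\Delta(\lambda)=\frac{\partial_\lambda\rho}{\rho}\,\big(\lambda'-V(t,\lambda)\big).
\]
Hence $a'<V(t,a)$ and $b'>V(t,b)$, so every interval $[a,b]$ is invariant for $\lambda'=V(t,\lambda)$. By Lemma~\ref{l:trap}, a family of dimension $0$ meets all these intervals. As they are directed, one of its finitely many sections lies in all of them. This again contradicts \eqref{eq:gap}.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{t:sweep}]
Put $\lambda:=|c_0|^\dagger>0$. Then $c_0$ minimises $Q_{0,\lambda}=\lambda|\cdot|^2$ over $C$, and Lemma~\ref{l:new} gives a well $(c_0,m_0)$ with $m_0=o(|c_0|)$. By Zorn's lemma it belongs to a maximal collection $\mathcal W$ of wells whose cores have the finite intersection property. By Lemma~\ref{l:compact}, some section $\gamma$ lies in all these cores. In particular $\gamma-c_0=o(|c_0|)$, by \eqref{eq:small}.

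Suppose that $-\gamma'$ is not a Fr\'echet normal, and use the notation of the previous subsection. Let $(c,m)\in\mathcal W$. For every $\lambda\ge m^\dagger$ we have
\[
Q_{\gamma,m^\dagger}(z_\lambda)\le Q_{\gamma,\lambda}(z_\lambda)\le Q_{\gamma,\lambda}(\gamma)=0,
\]
so $z_\lambda$ lies in the core of $(c,m)$ by Lemma~\ref{l:stable}. Taking $\lambda=m^\dagger$ and using \eqref{eq:small}, we get $\rho_{m^\dagger}=o(m)$. Hence $\Delta(m^\dagger)=(\rho_{m^\dagger}/m)^\dagger\gg0$, that is, $m^\dagger\in P$.

Now take $\lambda$ from Lemma~\ref{l:step}. It satisfies $\lambda\ge m^\dagger$ for every $(c,m)\in\mathcal W$, so $z_\lambda$ lies in all the cores. By Lemma~\ref{l:new} there is a well $(z_\lambda,\hat m)$ with $\hat m=o(|z_\lambda-\gamma|)$. Its core also contains $z_\lambda$, so this well belongs to $\mathcal W$ by maximality. But then $\gamma$ lies in its core, and \eqref{eq:small} gives $\gamma-z_\lambda=o(\hat m)$, which is absurd. Thus $x:=\gamma$ has the required properties.
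\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sep}$(i)$]
Assume that $x_0=0$, and write $h$ for the variable of the germs. For $0<h<1$ the sets
\[
C_h:=\{y:|y|\le1,\ f(y)\le f(0)-h\}
\]
form a definable compact family. Since $0$ is not a local minimiser, $0<\dist(0,C_h)\to0$. Let $x$ be given by Theorem~\ref{t:sweep}. It is non-zero and tends to $0$, so $x'\neq0$ for small $h$. The assertion on definable sets holds because $x\in\HH^n$.

We need the normality to be locally uniform in $h$. Let $B_h$ be the closure of the set of pairs
\[
\Big(|y-x(h)|,\ \frac{y-x(h)}{|y-x(h)|}\Big),\qquad y\in C_h\setminus\{x(h)\}.
\]
If $(0,v)\in B_h$, then $\ip{x'(h)}{v}\ge0$. By (F2), the total space of $B$ is closed. Hence, for each small $h$,
\begin{equation}\label{eq:unif}
\ip{x'(h)}{y-x(s)}\ge-o(|y-x(s)|)\qquad\text{as }s\to h,\ y\to x(h),\ y\in C_s .
\end{equation}

If $f(x(h))<f(0)-h$, we can take $y=x(h)$ and $s\downarrow h$ in \eqref{eq:unif}, and we get $x'(h)=0$. This proves the first identity in \eqref{eq:sep}.

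Put $\xi:=-x'(h)/|x'(h)|^2$. To show that $\xi\in\hat\partial f(x(h))$, it suffices to consider points $y\to x(h)$ for which $\delta:=f(x(h))-f(y)\ge-|\xi||y-x(h)|$. For these, $\delta\to0$ by lower semicontinuity, and $y\in C_{h+\delta}$. Applying \eqref{eq:unif} with $s=h+\delta$ and dividing by $|x'(h)|^2$, we obtain
\[
\delta\le-\ip{\xi}{y-x(h)}+o(|y-x(h)|+|\delta|).
\]
The two bounds on $\delta$ imply $\delta=O(|y-x(h)|)$, and the subgradient inequality follows. It gives $\slo(x(h))\le|\xi|=1/|x'(h)|$. Moving along $x$ gives the opposite inequality. This proves \eqref{eq:sep}.

Finally, we have
\[
\slo(0)=\lim_{h\downarrow0}\frac{h}{\dist(0,C_h)} .
\]
Indeed, the nearest points give ``$\ge$''. Conversely, if $y\to0$ with $h:=f(0)-f(y)>0$, then $h\to0$ by lower semicontinuity, and $|y|\ge\dist(0,C_h)$.

Write $x=\rho e$ with $|e|=1$. Then $\rho\sim\dist(0,C_h)$, and $e'=o(\rho^\dagger)$ by Lemma~\ref{l:germs}. Thus $x'=\rho'(e+o(1))$, so $x'/|x'|$ converges. By l'H\^opital's rule, $\lim1/|x'|=\lim h/\rho=\slo(0)$.
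\end{proof}

\section{Comments on the assumptions}\label{s:comments}

The following example shows that tameness cannot be replaced by Condition \eqref{A}, even if tameness fails at a single point only.

\begin{example}[A spiral]\label{ex:spiral}
Let $q$ be the $2\pi$-periodic function with $q(\psi)=\psi(2\pi-\psi)/(4\pi)$ on $[0,2\pi]$. In polar coordinates $(r,\phi)$ on $\R^2$, set
\[
\psi:=\phi+\log r,\qquad G:=re^{q(\psi)},\qquad f:=(1-G)_+^2 ,
\]
with $G(0)=0$. Off the spiral $\Gamma=\{\psi\in2\pi\mathbb Z\}$ we have $|q'|\le\frac12$ and $|\nabla G|^2=e^{2q}((1+q')^2+q'^2)\ge\frac12$. Along $\Gamma$, the function $G$ grows at rate $1/\sqrt2$, while its gradient on the side $\psi=0^+$ has norm $\sqrt{10}/2$. Also $G\ge r$. Hence $f$ is Lipschitz and $\slo^2\ge2f$ everywhere. So \eqref{A} holds at the origin, with $\theta(u)=\sqrt{2u}$ and radius $\sqrt2$.

Suppose that a curve of maximal slope starts at the origin, and restrict it to an interval on which $f>0$. It leaves the origin at once and does not return, since $f(y_t)$ is strictly decreasing. At almost every time spent on $\Gamma$ its velocity is tangent to $\Gamma$, which is not a steepest direction. So these times form a null set.

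Off $\Gamma$ the curve is an ordinary gradient line. There $r$ increases and, taking $\psi\in(0,2\pi)$,
\[
\frac{\mathrm d\psi}{\mathrm d\log r}=\frac{1+2q'}{1+q'},\qquad\text{so that}\qquad
\frac{\mathrm d\log(2\pi-\psi)}{\mathrm d\log r}=-\frac1{\pi(1+q')}\in\Big[-\frac2\pi,-\frac2{3\pi}\Big].
\]
Thus the curve cannot reach $\Gamma$ after being off it, and so it is off $\Gamma$ at all positive times. The same formula then gives $2\pi-\psi\to\infty$ as $t\downarrow0$, which is impossible. Hence no curve of maximal slope starts at the origin.
\end{example}

\begin{remark}[Role of the distance]
The map $(r,\phi)\mapsto(r,\phi+\log r)$ is bi-Lipschitz and transforms the function above into a subanalytic one. Theorem~\ref{t:flow} therefore fails for some distances that are bi-Lipschitz equivalent to the Euclidean one.
\end{remark}

\begin{remark}[Necessity of the slope inequality]
Let $f$ be as in Theorem~\ref{t:flow}, and let $0<f(x)<\infty$. Suppose that $\eta(f(y_t))\le\eta(f(x))-t$ holds for small $t$ along every curve of maximal slope starting at $x$. Then \eqref{eq:right} at $t=0$ gives $\theta'(f(x))\,\slo(x)\ge1$. So, for tame functionals, the slope inequality in \eqref{A} is also necessary for the energy estimate.
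\end{remark}

\section{Continuation of trajectories}\label{s:global}

We use two classical facts. A non-increasing function decreases over an interval by at least the integral of the absolute value of its derivative. A continuous function that is differentiable outside a countable set, with integrable derivative, is absolutely continuous.

\begin{proof}[Proof of Theorem~\ref{t:flow}]
Call a continuous curve $y\colon[0,T)\to\dom f$ \emph{regular} if $f(y_t)$ is non-increasing and each $t\in[0,T)$ has the following properties. The identities \eqref{eq:right} hold at $t$. For some $\delta_t>0$, the function $f\circ y$ is continuous on $[t,t+\delta_t)$, and on $(t,t+\delta_t)$ both $y$ and $f\circ y$ are $C^1$, with
\begin{equation}\label{eq:reg}
-\dot y\in\hat\partial f(y),\qquad -(f\circ y)'=|\dot y|^2=\slo(y)^2 .
\end{equation}

A regular curve starts at each $x_0\in\dom f$. If $\slo(x_0)=0$, take the constant curve. Otherwise $x_0$ is not a local minimiser, and we take $x$ from Theorem~\ref{t:sep}$(i)$. Then $|x'|$ is bounded near $0$, and we set
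\[
t(h):=\int_0^h|x'|^2,\qquad y_{t(h)}:=x(h).
\]
We have $\dot y=x'/|x'|^2$, so \eqref{eq:sep} gives \eqref{eq:reg}, and hence \eqref{eq:right} for $t>0$. As $t\downarrow0$, the direction of $\dot y_t$ converges and $|\dot y_t|\to\slo(x_0)$. Integration yields \eqref{eq:right} at $t=0$.

By Zorn's lemma there is a regular curve on some interval $[0,T)$, starting at $x_0$, that has no proper regular extension. Let $\Sigma$ be the complement in $[0,T)$ of the union of the intervals $(t,t+\delta_t)$. It is closed, and each of its points is isolated from the right, so it is countable. By \eqref{eq:reg} and monotonicity,
\begin{equation}\label{eq:energy}
\int_s^t|\dot y|^2\le f(y_s)-f(y_t)\le f(x_0)\qquad\text{for }s\le t<T .
\end{equation}
Hence $y$ is locally absolutely continuous.

If $T<\infty$, then \eqref{eq:energy} shows that $y_T:=\lim_{t\uparrow T}y_t$ exists, and $f(y_T)\le\lim_{t\uparrow T}f(y_t)$ by lower semicontinuity. Attaching a regular curve that starts at $y_T$ contradicts maximality. So $T=\infty$.

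This proves $(i)$ and $(ii)$; the subgradient $-\dot y_t$ has least norm because its norm equals the slope. On every interval on which $f\circ y$ is continuous, it is locally absolutely continuous. Together with \eqref{eq:reg}, this proves $(iii)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:conv}]
We follow \cite[\S3]{DMP}; downward jumps of the energy only improve the estimates. We may assume that $f(x_0)>0$. Let
\[
t_1:=\inf\{t: f(y_t)=0\text{ or }|y_t-x_0|\ge r\},
\]
which is positive by right-continuity. By \eqref{A} and \eqref{eq:reg}, almost everywhere on $[0,t_1)$ we have $-(\theta\circ f\circ y)'\ge|\dot y|$ and $-(\eta\circ f\circ y)'\ge1$. Both compositions are non-increasing. Therefore
\begin{equation}\label{eq:est}
\int_s^t|\dot y|\le\theta(f(y_s))-\theta(f(y_t)),\qquad \eta(f(y_t))\le\eta(f(x_0))-t\qquad\text{for }s\le t<t_1 .
\end{equation}

If $t_1<\infty$, the first bound extends to $t=t_1$. If $f(y_{t_1})$ were positive, it would give $|y_{t_1}-x_0|<r$, and right-continuity would contradict the definition of $t_1$. So $f(y_{t_1})=0$, and $y$ is constant after $t_1$ by \eqref{eq:energy}. If $t_1=\infty$, the second bound forces $f(y_t)\to0$. In both cases the assertions follow from \eqref{eq:est} and lower semicontinuity.
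\end{proof}

For the remaining statement we use the non-smooth Kurdyka--{\L}ojasiewicz inequality \cite{BDLS}. If $g$ is lower semicontinuous and definable with bounded domain, and $a\in\R$, then there are $\delta>0$ and a parameter function $\vartheta$ such that $\vartheta'(g(y)-a)|\xi|\ge1$ whenever $a<g(y)<a+\delta$ and $\xi\in\hat\partial g(y)$.

\begin{proof}[Proof of Theorem~\ref{t:sep}$(ii)$]
The curve in Theorem~\ref{t:sep}$(i)$ has monotone coordinates near $0$, so we can parametrise it by arc length. The right derivative of $f$ along it is then $-\slo$ at every point, including the initial one.

As above, Zorn's lemma gives a maximal $1$-Lipschitz curve $(\gamma_s)_{s\in[0,L)}$ starting at $x_0$, along which $f$ is strictly decreasing, and which coincides with such an arc on a right neighbourhood of each $s$. Outside a countable set we have $|\gamma'_s|=1$ and $-(f\circ\gamma)'(s)=|\xi_s|$ for some $\xi_s\in\hat\partial f(\gamma_s)$.

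The set $K=\{f\le f(x_0)\}$ is compact, so $a:=\lim_{s\uparrow L}f(\gamma_s)$ is finite. Let $g=f$ on $K$ and $g=\infty$ elsewhere. Then $g$ is definable and $\xi_s\in\hat\partial g(\gamma_s)$. For $s$ close to $L$, the non-negative function $\vartheta(f(\gamma_s)-a)$ therefore decreases at rate at least $1$. Hence $L<\infty$, the limit $\gamma_L$ exists, and $f(\gamma_L)\le a$. If $\gamma_L$ were not a local minimiser, Theorem~\ref{t:sep}$(i)$ would extend the curve.
\end{proof}

\section{Failure of the discrete schemes}\label{s:disc}

We place a weak concave kink along a curved gradient line of a quadratic function. The discretisation error carries the iterates to the side from which the kink cannot be detected.

\begin{proof}[Proof of Theorem~\ref{t:disc}]
Let $x_0=(1,1)$ and $f:=g-10^{-4}p$, where
\[
g(z):=\tfrac12z_1^2+z_2^2,\qquad p(z):=\big(z_1(1-z_1)\big)_+\,\big(z_1^2-z_2\big)_+ .
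\]
We have $0\le p\le2|z|^2$, and the local Lipschitz constant of $p$ at $z$ is at most $5|z|\le5|\nabla g|$. Since $|\nabla g|^2\ge2g$, it follows that $0\le f\le g$ and $\slo^2\ge f$.

Consider a point of the parabola $z_2=z_1^2$ with $0<z_1<1$. There $f=g$ and $\nabla g$ is tangent to the parabola, so $f$ decreases along it at rate $|\nabla g|$. Near this point, $f$ is the minimum of $g$ and a second smooth function, whose gradient at the point differs from $\nabla g$ by a non-zero normal vector. Hence $\slo>|\nabla g|$. It remains to show that both schemes converge to the parabola.

Given steps $\tau_j>0$, the proximal point sequence $w_j=(a_j,b_j)$ of $g$ satisfies
\begin{equation}\label{eq:ab}
a_{j+1}=\frac{a_j}{1+\tau_j},\qquad b_{j+1}=\frac{b_j}{1+2\tau_j},\qquad
\frac{b_{j+1}}{a_{j+1}^2}=\prod_{i\le j}\Big(1+\frac{\tau_i^2}{1+2\tau_i}\Big).
\end{equation}
In particular $p(w_j)=0$.

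\emph{Claim.} If $a_{j+1}\ge\frac12$ and $\tau_j/40\le\tau_i\le1$ for all $i\le j$, then $w_{j+1}$ is the unique minimiser of $f+|\cdot-w_j|^2/(2\tau_j)$.

Write $(a,b)=w_{j+1}$. Since $1-a\le\sum_{i\le j}\tau_i$, formula \eqref{eq:ab} gives
\[
\delta:=b-a^2\ge\frac1{12}\sum_{i\le j}\tau_i^2\ge\frac{\tau_j(1-a)}{480}.
\]
Let $z\neq w_{j+1}$ and $r:=|z-w_{j+1}|$. If $p(z)>0$, then $0<z_1^2-z_2\le3r-\delta$. Hence $\delta\le3r$, and $z_1(1-z_1)\le1-a+r\le1441\,r/\tau_j$. In all cases, therefore,
\[
10^{-4}p(z)\le0.4323\,\frac{r^2}{\tau_j}<\frac{r^2}{2\tau_j}.
\]
On the other hand, by convexity of $g$, the value of $g+|\cdot-w_j|^2/(2\tau_j)$ at $z$ exceeds its value at $w_{j+1}$ by at least $r^2/(2\tau_j)$. The claim follows.

\emph{The proximal point scheme.} Take $\tau_j=\tau\le1$. The claim applies as long as $(j+1)\tau\le\log2$. So the scheme for $f$ coincides with \eqref{eq:ab}, and it converges to $(e^{-t},e^{-2t})$ on $[0,\log2)$.

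\emph{The projection scheme.} Let $h\le\frac14$. Define $\tau_j$ successively by $g(w_{j+1})=\frac32-(j+1)h$, as long as this level is at least $\frac38$. Since $b_{j+1}\le a_{j+1}\le1$, we then have $a_{j+1}\ge\frac12$. The identity
\[
h=\tau_j\big(1+\tfrac12\tau_j\big)a_{j+1}^2+4\tau_j(1+\tau_j)b_{j+1}^2
\]
gives $h/10\le\tau_j\le4h$, so the claim applies. It implies that $w_{j+1}$ is the unique point of $\{f\le f(w_{j+1})\}$ nearest to $w_j$. Thus $(w_j)$ is the projection scheme for $f$. Finally $\sum_j\tau_j^2\le18h$, so $b_j/a_j^2\to1$ uniformly as $h\downarrow0$, by \eqref{eq:ab}. Hence this scheme converges to the parabola, parametrised by the values of $f$.
\end{proof}

\end{document}
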